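# Randomization and Repetition: The Exact Price of Equalized Odds under Independent Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no threshold on a risk score satisfies Equalized Odds, the standard remedy is a lottery. Tang and Zhang (2022) observed that an applicant can undo the usual lottery by asking for reruns. We determine how well the best possible lottery can do, among all rules under which a higher score never lowers the chance of acceptance. For a binary target, fairness under $k$ independent runs is always non-trivially attainable, but the optimal advantage over guessing is $q_*^{k}e^{o(k)}$. Here $q_*$ is an explicit elliptic nome that depends only on the end slopes of the groups' ROC curves. We also find the asymptotic trade-off between advantage and fairness violation. If $k$ decision makers use different non-constant rules and are jointly fair, the optimal advantage of the best of them is $\theta^{k}e^{o(k)}$, for a second explicit constant $\theta$. For targets with three or more values in general position, the number of such decision makers is bounded.

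## 1 Introduction

A person is rarely classified only once. Loan applicants reapply, and job seekers approach many employers who consult the same score. Statistical fairness criteria, however, are usually stated for a single decision. *Equalized Odds* (Hardt et al., 2016) asks that this decision be independent of the protected feature given the target.

Much is known about a single decision. Equalized Odds conflicts with calibration (Kleinberg et al., 2017; Chouldechova, 2017). Thresholds can attain it only at a point common to the ROC curves of all groups, whereas randomized thresholds attain every point between the diagonal and the lowest curve (Hardt et al., 2016). Tang and Zhang (2022) studied this contrast between deterministic and stochastic prediction under the name *attainability*; see also Agarwal and Deshpande (2022).

Lotteries are therefore built into practical methods, including the two-threshold rule of Hardt et al. (2016) and its smooth versions (Small et al., 2024). They have also been recommended as a way to stop different decision makers from all rejecting the same people (Creel and Hellman, 2022; Jain et al., 2024).

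Tang and Zhang (2022, Section 6.4 and Appendix D) pointed out a weakness. A client who can have the two-threshold rule rerun is eventually approved whenever the score exceeds the lower threshold, and the fairness guarantee disappears. Their example concerns one rule, so it leaves open whether a better lottery would survive. They also named an explicit accuracy–violation trade-off as a missing piece of the theory (their Section 6.3). We solve the resulting design problem over all monotone rules, for any finite number of groups.

- For one rule run $k$ times, we prove that fairness is always attainable and find the exact exponential rate of the optimal advantage. We also find the trade-off when a violation $\varepsilon$ is tolerated.
- For $k$ independently randomized, non-constant rules, we find the exact exponential rate for the best of them. Unless the groups' end slopes coincide at one end, joint fairness forces *every* rule to be exponentially close to guessing.
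- For three or more target values in general position, we prove that attainability itself fails at a finite $k$.

## 2 Preliminaries

This section defines the rules, the fairness requirement, and the constants in our results. All proofs are in Appendix A.

### 2.1 Scores and Monotone Rules

The protected feature $A$ takes finitely many values, and the target $Y$ takes values in a finite set $\mathcal Y=\{0,1,\dots\}$. Each individual has a real score. Within each group we assume that the score is atomless, is not independent of $Y$, and has monotone likelihood ratios. For binary $Y$, the last property holds for every score that is calibrated within groups.

Replace the score by its rank $R\in(0,1)$ under the equally weighted mixture of the group's class-conditional laws. Let $v_a(r)\in\mathbb R^{\mathcal Y}$ be the vector of densities of $R$ given $A=a,\ Y=y$. Its coordinates average to $1$. The distributions $v_a(r)/|\mathcal Y|$ increase stochastically in $r$, so the limits $v_a^-=v_a(0+)$ and $v_a^+=v_a(1-)$ exist. These limits are distinct, and hence linearly independent.

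With $\bar y$ the midpoint of $\mathcal Y$, put
$$s_a(r)=\sum_y (y-\bar y)\,v_{ay}(r).$$
This function is nondecreasing and has integral zero. Its limits satisfy $s_a^-<0<s_a^+$. For binary $Y$ we have $v_a=(1-s_a,\,1+s_a)$.

A *rule* is a family $g=(g_a)$ of nondecreasing functions $(0,1)\to[0,1]$. It accepts an individual with probability $g_A(R)$. The methods of Hardt et al. and Small et al. mentioned above produce rules in this sense.

### 2.2 Equalized Odds for Several Draws

Call a family of functions $F=(F_a)$ *balanced* if $\int_0^1F_av_a\,dr$ does not depend on $a$. A rule satisfies Equalized Odds, or is *fair*, exactly when it is balanced. Its *advantage* is then
$$J(g)=2\int_0^1 g_as_a\,dr .$$
For binary $Y$ this is TPR $-$ FPR, so the balanced accuracy is $(1+J)/2$. A fair rule is *informative* if $J>0$, or equivalently if it is not almost everywhere constant.

A *panel* is a list of rules $g^1,\dots,g^k$ applied to the same individual with independent coins. It is *jointly fair* if the vector of decisions is independent of $A$ given $Y$. This means that
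$$\prod_{i\in S}g^i\ \text{ is balanced for every } S\subseteq\{1,\dots,k\}. \tag{1}$$
Replacing each $g^i$ by $1-g^i$ gives an equivalent condition. So joint fairness says exactly that, for every subset of the panel, the event "accepted at least once" satisfies Equalized Odds. Running one rule $k$ times is the case $g^1=\dots=g^k$.

We focus on the situation in which a lottery is needed in the first place.

**Assumption 1.** No threshold $\mathbf 1_{(r,1)}$ with $0<r<1$ is balanced.

For binary $Y$, this says that $(0,0)$ and $(1,1)$ are the only points lying on all the ROC curves. With three or more groups, the curves may still cross in pairs.

### 2.3 Two Constants

Let $Y$ be binary. Let $e_1\le e_2$ be the smallest and largest $s_a^-$, and let $e_3\le e_4$ be the smallest and largest $s_a^+$. Define
$$\chi=\frac{(e_2-e_1)(e_4-e_3)}{(e_3-e_1)(e_4-e_2)}\in[0,1),\qquad \theta=\frac{1-\sqrt\chi}{1+\sqrt\chi}.$$
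Since $\chi$ is a cross-ratio, it can equally be computed from the end slopes $(1+e_i)/(1-e_i)$ of the ROC curves. It is positive unless all groups have the same slope at one of the two ends.

For $0<q<1$, put
$$t(q)=\frac{\sum_{n\text{ odd}}q^{n^2/2}}{\sum_{n\text{ even}}q^{n^2/2}},\qquad 
\tau(q)=\frac{1-t(q)}{1+t(q)}=\prod_{n\ge1}\Big(\frac{1-q^{n-1/2}}{1+q^{n-1/2}}\Big)^2, \tag{2}$$
where the sums run over $\mathbb Z$. The product formula follows from Jacobi's identity $\sum_n(\pm1)^nx^{n^2}=\prod_{n\ge1}(1-x^{2n})(1\pm x^{2n-1})^2$. It shows that $t$ increases continuously from $0$ to $1$. Define $q_*$ by
$$t(q_*)=\sqrt\theta,$$
with $q_*=1$ if $\chi=0$. In classical terms, $q_*$ is the nome of the elliptic modulus $\sqrt{1-\chi}$.

For example, take two groups with base rate $1/2$ whose calibrated risks range over $[0.1,0.9]$ and $[0.3,0.7]$. Then $\theta=1/2$ and $q_*\approx0.134$.

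## 3 Fairness under Reruns

In this section $Y$ is binary. Let $\Omega_k$ be the set of (FPR, TPR) pairs of rules whose $k$ runs are jointly fair. Let $J_k$ be the largest advantage of such a rule.

### 3.1 Unlimited Reruns

**Theorem 1 (ROC Feasible Area under Unlimited Reruns).** *The sets $\Omega_k$ are compact. They decrease to the convex hull of the points common to all ROC curves. Under Assumption 1, $J_k\to0$.*

Thus no design escapes the objection of Tang and Zhang entirely. In the limit, randomization can only mix thresholds that were already fair.

### 3.2 Finitely Many Reruns

**Theorem 2 (Attainability and Optimality under $k$ Runs).** *For every $0<q<q_*$ there is $c>0$ such that $J_k\ge cq^k$ for all $k$. Under Assumption 1,*
$$\lim_{k\to\infty}J_k^{1/k}=q_*.$$

Apart from Assumption 1, the interior shape of the ROC curves has no effect on the rate.

The rules that approach this rate look nothing like two-threshold rules. Most applicants face a coin with probability one half. Those at the top climb a ladder of bonuses, and those at the bottom descend a ladder of penalties. The $n$-th rung has size proportional to $q^{k-n}$ and holds a fraction of applicants of order $q^{n^2/2}$.

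This construction borrows the non-uniqueness of the lognormal moment problem (Stieltjes, 1894; Leipnik, 1981). The matching upper bound uses products of the kind introduced by Newman (1964), and the constant is the one familiar from Zolotarev's (1877) rational approximation of the sign function.

### 3.3 The Trade-off between Accuracy and Fairness Violation

For a fair rule $g$, let
$$V_k(g)=\sup_{j\le k}\ \max_{a,a'}\Big\|\int(1-g_a)^jv_a-\int(1-g_{a'})^jv_{a'}\Big\|_\infty .$$
This is the worst gap in TPR or FPR when rejected applicants may try up to $j\le k$ times. Let $J(k,\varepsilon)$ be the supremum of $J(g)$ over fair rules with $V_k(g)\le\varepsilon$.

**Theorem 3 (Trade-off under Reruns).** *Suppose Assumption 1 holds and $\chi>0$. Put $\kappa=\log(1/q_*)$. As $k\to\infty$ and $\varepsilon\to0$,*
$$\log\frac1{J(k,\varepsilon)}=(1+o(1))\min\Big\{\kappa k,\ \sqrt{2\kappa\log(1/\varepsilon)}\Big\}.$$
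*One may also take $k=\infty$, or take $\varepsilon=0$.*

In particular, under unlimited reruns the least violation compatible with a small advantage $J$ is $\exp\{-(1+o(1))\log^2(1/J)/(2\kappa)\}$. This is positive, but smaller than every power of $J$.

## 4 Fairness across Decision Makers

Different decision makers need not use the same rule. One might hope to keep one of them accurate by making the others almost constant. This section shows how far that can work.

### 4.1 Binary Targets

Let $J_k^{\rm pan}$ be the supremum of $\max_iJ(g^i)$ over jointly fair panels of $k$ informative rules.

**Theorem 4 (Optimality of the Best Member of a Panel).** *For binary $Y$, under Assumption 1,*
$$\lim_{k\to\infty}\big(J_k^{\rm pan}\big)^{1/k}=\theta=\frac{1-\sqrt\chi}{1+\sqrt\chi}.$$

The other $k-1$ advantages may be arbitrarily small, provided they are not zero. In the example of Section 2.3, no member of a jointly fair panel has advantage above $2^{-k+o(k)}$, and this rate is attained. Whenever $\chi>0$, no infinite panel of informative rules is jointly fair.

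### 4.2 Targets with Three or More Values

**Theorem 5 (Unattainability for Large Panels).** *Suppose Assumption 1 holds. Suppose also that there are groups $a,b$ such that neither $v_a^+$ nor $v_a^-$ lies in the span of $v_b^+$ and $v_b^-$. Then jointly fair panels of informative rules have bounded size. In particular, for some finite $k$, only constant rules remain fair under $k$ runs.*

The span condition is impossible for binary $Y$. For $|\mathcal Y|\ge3$ it holds whenever the four vectors are in general position. So the guarantee of attainability for every $k$ in Theorem 2 is special to binary targets.

## 5 Further Discussions

### 5.1 Relation to Previous Results

It is known that fair components can form an unfair system. Bower et al. (2017) studied pipelines. Dwork and Ilvento (2019) developed a general theory that includes the OR of independently randomized classifiers. Gradwohl et al. (2025) bounded the violation that fair competitors can produce together. Cotter et al. (2019) approximated stochastic classifiers by deterministic ones.

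We ask a different question: for a given distribution, how accurate can rules be if they are designed to be fair together? To our knowledge, the optimal rates were not previously known.

Fairness under $k$ runs matches $k$ moments of the acceptance probability. In general, $k$ moments determine a law on $[0,1]$ only up to Wasserstein distance of order $1/k$ (Tian et al., 2017), which might suggest polynomial decay. Our rates are exponential because the score ties the two class-conditional laws together. The dual object is then a pair of polynomials, whose ratio can approximate a jump exponentially well.

### 5.2 Assumptions and Limitations

Monotonicity is essential. For an atomless score, any rule can be replaced by a deterministic acceptance set with the same error rates (Dvoretzky et al., 1951). Under Assumption 1, a non-trivial fair set must reject some applicants while accepting lower-scoring members of the same group. Atomlessness is needed only for our constructions, since the upper bounds extend to scores with ties by breaking ties at random.

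Our rates are asymptotic and give no numerical guarantee for small $k$. Theorems 4 and 5 concern exact fairness. When $\chi=0$, as for equal-variance Gaussian class-conditional scores, Theorems 1 and 2 show under Assumption 1 that $J_k$ tends to zero subexponentially. We do not determine its order. Nor do we determine the speed of convergence in Theorem 1 when the ROC curves share an interior point.

### 5.3 Potential Social Impact

Storing one coin per applicant and reusing it avoids our bounds. Across institutions, however, this requires shared randomness. The case for lotteries as a protection against uniform rejection requires the opposite, namely that a second application be a fresh chance. Our results quantify the conflict between these two uses of randomization.

## 6 Conclusion

A monotone lottery can keep Equalized Odds for a binary target under any finite number of independent draws. Its optimal advantage is governed by the rate $q_*$ for reruns and by the rate $\theta$ for the best member of a panel. Both rates are functions of one cross-ratio. For larger targets in general position, only boundedly many informative draws are possible. The main remaining questions concern the case $\chi=0$ and approximately fair panels.

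## Appendix A. Proofs of the Theorems

Integrals without limits are over $(0,1)$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Constants may depend on the data distribution and on parameters already fixed, but never on $k$ or on the rules.

### A.1 Proof for Theorem 1

**Lemma 1.** *Let $d=(d_a)$ be bounded and nondecreasing, with every power $d^j$ balanced. Then each $\mathbf 1\{d>z\}$ equals almost everywhere a balanced threshold $\mathbf 1_{(r,1)}$ with $0\le r\le1$. Under Assumption 1, $d$ is almost everywhere constant.*

*Proof.* Bounded laws are determined by their moments, so $\mathbf 1\{d>z\}$ is balanced. Averaging the coordinates of $v_a$ shows that the upper intervals $\{d_a>z\}$ have the same length for all $a$. Under Assumption 1, this length is always $0$ or $1$. ∎

*Proof of Theorem 1.* Helly's selection theorem and bounded convergence show that $\Omega_k$ is compact. They also show that every point of $\bigcap_k\Omega_k$ is attained by a rule $g$ with all powers balanced. Since $g=\int_0^1\mathbf 1\{g>z\}\,dz$, Lemma 1 puts this point in the stated convex hull.

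Conversely, let $g$ be a finite mixture of balanced thresholds. Each power of $g$ is a linear combination of those thresholds, and so is balanced. Under Assumption 1 the hull is the diagonal, which gives $J_k\to0$. ∎

### A.2 Two Normalizations

**Lemma 2.** *There are $0<\gamma\le1\le K$ with the following property. For an informative fair rule $g$, put $d=(g-\int g_a)/J(g)$. Then*
$$\int d_as_a=\tfrac12,\qquad |d_a|\le\frac1{J(g)},\qquad \gamma\le\int(d_a)_+=\int(d_a)_-\le K,$$
*and*
$$-K/r\le d_a(r)\le K/(1-r). \tag{3}$$

*Proof.* Fairness makes $\int g_a$ independent of $a$. The first two claims are immediate. The lower bound $\gamma$ follows from the first claim, because $s_a$ is bounded.

The function $H(r)=\int_r^1s_a$ is concave, zero at both ends, and positive inside. Hence $H(r)\ge2H(\frac12)r(1-r)$. Write $g_a=\int_0^1\mathbf 1_{(r_z,1)}\,dz$. By convexity of the positive part,
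$$\int\Big(g_a-\int g_a\Big)_+\le\int_0^1r_z(1-r_z)\,dz\le\frac{\int g_as_a}{2H(\frac12)}=\frac{J(g)}{4H(\frac12)}.$$
This gives $K$, and (3) follows by monotonicity. ∎

We next choose coordinates for binary $Y$. We may assume $\chi>0$. Indeed, for $\chi=0$ the upper bounds in Theorems 2 and 4 are trivial. Our constructions use only $s_a^-\in[e_1,e_2]$ and $s_a^+\in[e_3,e_4]$, so we can lower $e_1$ and raise $e_4$ by arbitrarily small amounts.

Put $t_*=\sqrt\theta$ and $\tau_*=(1-t_*)/(1+t_*)$. The points $(-1/t_*,-t_*,t_*,1/t_*)$ have cross-ratio $\chi$. So a real Möbius map $\beta(s)/\alpha(s)$, with $\alpha,\beta$ affine, sends $(e_1,\dots,e_4)$ to them. It maps $[e_1,e_4]$ increasingly onto $[-1/t_*,1/t_*]$, and we take $\alpha>0$ there.

Identify affine functions of $s$ with linear functionals on $\mathbb R^2$, by evaluating the latter at $(1-s,1+s)$. Let $T_0,T_1$ be the basis dual to $\alpha,\beta$, and put $T_{j+2}=T_j$. Then $v_a^\pm$ is a positive multiple of $T_0\pm\phi_\pm T_1$ for some $\phi_\pm\in[t_*,1/t_*]$. Solving for $T_0$ and $T_1$ gives, for each group,
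$$T_j=B_j^+v_a^++(-1)^jB_j^-v_a^-,\qquad B_j^\pm=B^\pm_{j+2}>0,\qquad t_*\le B^\pm_{j+1}/B^\pm_j\le 1/t_*. \tag{4}$$
Finally, define
$$L_1=\alpha+t_*\beta,\quad L_2=t_*\alpha+\beta,\quad L_3=t_*\alpha-\beta,\quad L_4=\alpha-t_*\beta. \tag{5}$$
These are positive multiples of $s-e_1$, $s-e_2$, $e_3-s$ and $e_4-s$, respectively.

### A.3 Proof for Theorems 2 and 3

#### A.3.1 The Construction

Fix $0<q<q_*$ and put $G_{jn}=q^{(j-n)^2/2}$.

**Lemma 3.** *The matrices $G^{(k)}=(G_{jn})_{1\le j,n\le k}$ are invertible, and the $\ell^\infty$ operator norms of their inverses are bounded uniformly in $k$.*

*Proof.* To find a given row of the inverse, shift the indices so that this row has index $0$ and the index set is $\{-p,\dots,p'\}$. Let
$$\ell(x)=\prod_{i=1}^{p'}\frac{1-q^ix}{1-q^i}\prod_{i=1}^{p}\frac{1-q^i/x}{1-q^i}=\sum_{j=-p}^{p'}c_jx^j.$$
For $n$ in the index set,
$$\sum_jc_jq^{-j^2/2}G_{jn}=q^{n^2/2}\ell(q^{-n})=\mathbf 1\{n=0\}.$$
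So the row is $(c_jq^{-j^2/2})_j$.

By Euler's identity, the coefficient of $x^l$ in $\prod_{i\ge1}(1+q^ix)$ is $q^{l(l+1)/2}/\prod_{i\le l}(1-q^i)$. Therefore
$$|c_j|\le C\sum_{l\ge0}q^{(|j|+l)(|j|+l+1)/2}\,q^{l(l+1)/2}\le C'q^{j^2/2+|j|/2}.$$
The absolute row sum is at most $C'\sum_jq^{|j|/2}$. ∎

On 2-periodic sequences, the infinite matrix $G$ acts as a positive multiple of $\begin{pmatrix}1&t(q)\\ t(q)&1\end{pmatrix}$. Since $t(q)<t_*$, (4) shows that the 2-periodic solutions $b^\pm$ of $Gb^\pm=B^\pm$ are strictly positive.

**Lemma 4.** *For every $\delta>0$ there are an integer $h\ge 0$ and $\eta>0$ such that, for every $k$ and $a$, some nondecreasing function $f_a$ satisfies*
$$\int f_a^jv_a=\eta\,q^{-j^2/2}\,T_j\qquad(1\le j\le k). \tag{6}$$
*For $-h\le n\le k+h$, it takes the value $\pm q^{-n}$ on an interval of length $\eta q^{n^2/2}p_n^\pm$, and it is zero elsewhere. Moreover $|p_n^\pm-b_n^\pm|\le\delta$, and the average $\bar v_n^\pm$ of $v_a$ on that interval is within $\delta$ of $v_a^\pm$.*

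*Proof.* We may assume that $\delta$ is smaller than every $b_n^\pm$. Put $p_n^\pm=b_n^\pm+u_n^\pm$, where $|u_n^\pm|\le\delta$ for $1\le n\le k$ and $u_n^\pm=0$ otherwise. Stack the intervals in monotone order at the two ends of $(0,1)$. Their total length is at most $C\eta$, independently of $h$ and $k$. Hence $\bar v_n^\pm\to v_a^\pm$ uniformly as $\eta\to0$.

Equation (6) reads
$$\sum_{n=-h}^{k+h}G_{jn}\big(p_n^+\bar v_n^++(-1)^jp_n^-\bar v_n^-\big)=T_j .$$
Expand it in the basis $v_a^+,\,(-1)^jv_a^-$, and use (4) and $Gb^\pm=B^\pm$. It becomes $G^{(k)}u^\pm=E^\pm(u)$, where $E^\pm$ is continuous and
$$\|E^\pm(u)\|_\infty\le C\sum_{l>h}q^{l^2/2}+C\max_{n,\pm}\|\bar v_n^\pm-v_a^\pm\|.$$
By Lemma 3, we can choose $h$ large and $\eta$ small, independently of $k$ and $a$, so that $u\mapsto (G^{(k)})^{-1}E(u)$ maps the cube $\|u\|_\infty\le\delta$ into itself. Brouwer's theorem gives a solution. ∎

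Put $\zeta=q^{k+h}f\in[-1,1]$ and $g=(1+\zeta)/2$. By (6), $k$ runs of $g$ are jointly fair. By (4) and (6),
$$J(g)=\eta q^{k+h-1/2}\,(B_1^+s_a^+-B_1^-s_a^-)=cq^k,\qquad c>0. \tag{7}$$
This proves the first claim of Theorem 2.

For any $j$, the coefficients of $(1-g)^j=2^{-j}(1-\zeta)^j$, as a polynomial in $\zeta$, have absolute sum $1$. The terms of degree at most $k$ are balanced, and the rest total at most $|\zeta|^{k+1}$ in absolute value. Since $\int|f_a|^{k+1}\le Cq^{-(k+1)^2/2}$, we get
$$V_\infty(g)\le Cq^{k(k+1)-(k+1)^2/2}\le C'q^{k^2/2}. \tag{8}$$

#### A.3.2 The Upper Bound

Now fix $q\in(q_*,1)$ and $\tau\in(\tau(q),\tau_*)$. Define the cones
$$\mathcal C_+=\{(x,x'):|x'|\le\tau x\},\qquad \mathcal C_-=\{(x,x'):|x|\le\tau x'\}.$$

**Lemma 5.** *There are $\rho,c>0$ and functions $\Phi_a(s;x,x')$, affine in $s$ and linear in $(x,x')$, such that $\sum_a\Phi_a\equiv0$ and*
$$\Phi_a(s_a(r);x,x')\ge c(|x|+|x'|)$$
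*whenever $r>1-\rho$ and $(x,x')\in\mathcal C_+$, or $r<\rho$ and $(x,x')\in\mathcal C_-$.*

*Proof.* Direct substitution in (5) gives
$$(\tau_*x-x')L_1+(\tau_*x+x')L_2+(\tau_*x'+x)L_3+(\tau_*x'-x)L_4=0 .$$
The first two coefficients are positive on $\mathcal C_+\setminus\{0\}$. The last two are positive on $\mathcal C_-\setminus\{0\}$.

Add a small positive multiple of $\sum_a[x(s-s_a^-)+x'(s_a^+-s)]$. The $L_i$ span the affine functions, so we can restore the identity by small changes in the four coefficients, which keep their positivity. Each of $L_1,L_2$ is a positive multiple of some $s-s_a^-$, and each of $L_3,L_4$ is a positive multiple of some $s_a^+-s$. Collecting terms by group gives
$$\Phi_a=(s-s_a^-)P_a(x,x')+(s_a^+-s)Q_a(x,x'),\qquad\sum_a\Phi_a=0,$$
with $P_a>0$ on $\mathcal C_+\setminus\{0\}$ and $Q_a>0$ on $\mathcal C_-\setminus\{0\}$. The inequality therefore holds at $s=s_a^\pm$. By continuity and homogeneity, it holds nearby with a smaller $c$. ∎

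**Lemma 6.** *There is an integer $h\ge0$ such that, for every $n$, the polynomial $N(z)=\prod_{i=0}^{n+h}(1+q^iz)$ satisfies $|N(-z)|\le\tau N(z)$ for $q^{-h}\le z\le q^{-n}$.*

*Proof.* For $z>0$, let
$$Z(z)=\prod_{i\in\mathbb Z}\Big|\frac{1-q^iz}{1+q^iz}\Big|=\prod_{i\in\mathbb Z}\big|\tanh\tfrac12\log(q^iz)\big| .$$
This product is invariant under $z\mapsto qz$ and under $z\mapsto1/z$. On $(q,1)$, each factor is log-concave as a function of $\log z$. So the maximum of $Z$ is $Z(q^{1/2})$, which equals $\tau(q)$ by (2).

In the stated range, the factors with $i<0$ or $i>n+h$ have product at least $\prod_{l>h}\big(\frac{1-q^l}{1+q^l}\big)^2$. This exceeds $\tau(q)/\tau$ for large $h$. ∎

**Lemma 7.** *Suppose Assumption 1 holds, and fix $\delta>0$. There is no sequence of fair rules $g$ and numbers $n,k$ along which $n\to\infty$, $k-n\to\infty$,*
$$J(g)\ge q^n,\qquad\text{and}\qquad V_k(g)\le q^{(1+\delta)n^2/2}.$$

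*Proof.* Suppose there is one. Normalize $g$ to $d$ as in Lemma 2, so that $|d|\le q^{-n}$. Fix an even $j$, and put
$$x=d^jN(d),\qquad x'=d^jN(-d).$$
These are polynomials in $1-g$ whose coefficients do not depend on the group. Their degree is eventually at most $k$. Their coefficients have absolute sum at most
$$(2q^{-n})^j\prod_{i=0}^{n+h}(1+2q^{i-n})=q^{-n^2/2}e^{O_j(n)}.$$
Hence $\int x_av_a$ and $\int x'_av_a$ differ across groups by $o(1)$. Since $\sum_a\Phi_a=0$,
$$\sum_a\int\Phi_a(s_a;x_a,x'_a)\,dr=o(1). \tag{9}$$

Let $M=\max(q^{-h},K/\rho)$. If $d_a(r)>M$, then $r>1-\rho$ by (3), and $(x,x')\in\mathcal C_+$ by Lemma 6. The integrand in (9) is then at least $cd_a^j$. The case $d_a(r)<-M$ is symmetric. Where $|d_a|\le M$, the integrand is at least $-CM^j$, with $C$ independent of $j$ and $n$. Therefore
$$\limsup\int d_a^j\le C'M^j\qquad\text{for every even }j .$$

By (3) and Helly's theorem, a subsequence of the $d$ converges pointwise to a nondecreasing $d_\infty$. The moment bounds give convergence in every $L^j$, and they give $|d_\infty|\le M$. The imbalance of each power $d^j$ is at most $(2q^{-n})^jV_k(g)\to0$, so all powers of $d_\infty$ are balanced. Lemma 1 makes $d_\infty$ constant. This contradicts $\int d_{\infty,a}s_a=\frac12$. ∎

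*Completion of Theorems 2 and 3.* Put $\mu=\min\{k,\sqrt{2\log(1/\varepsilon)/\kappa}\}$, so that $\mu\to\infty$. Fix $\delta\in(0,1)$.

For $q>q_*$, take $n=\lfloor(1-\delta)\mu\rfloor$. Then $k-n\to\infty$ and $\varepsilon\le q_*^{\mu^2/2}\le q^{(1+\delta)n^2/2}$. Lemma 7 gives $J(k,\varepsilon)\le q^n$ eventually.

For $q<q_*$, use the construction for $n=\lceil(1+\delta)\mu\rceil$ runs. If $\mu=k$, its violation is zero. Otherwise $\varepsilon=q_*^{\mu^2/2}$, which eventually exceeds the bound (8) for $n$ runs. So $J(k,\varepsilon)\ge cq^n$ by (7).

Letting $\delta\to0$ and $q\to q_*$ proves Theorem 3. The case $\varepsilon=0$ completes Theorem 2. ∎

### A.4 Proof for Theorems 4 and 5

#### A.4.1 The Construction for Theorem 4

Fix $\lambda>1/\theta=t_*^{-2}$. Take $f$ and $g$ from Section A.3.1, with $q$ and $\delta$ small. We will add one more accurate rule to $k$ copies of $g$.

Write $n'=\min(n,k)$. For $n\ge0$, let $\tilde f_a=\pm\lambda^{n'}\xi^\pm_{n'}$ on the interval where $f_a=\pm q^{-n}$. Let $\tilde f_a=0$ elsewhere. We choose $\xi_0^\pm,\dots,\xi_k^\pm$ so that
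$$\int\tilde f_af_a^jv_a=\eta q^{-j^2/2}\lambda^jT_{j+1}\qquad(0\le j\le k). \tag{10}$$
This is the linear system
$$\sum_{n=0}^{k+h}G_{jn}\lambda^{n'-j}\big(\xi_{n'}^+p_n^+\bar v_n^++(-1)^{j+1}\xi_{n'}^-p_n^-\bar v_n^-\big)=T_{j+1}.$$

As $q,\delta\to0$, we have $\sum_{n\ne j}G_{jn}\lambda^{|n-j|}\to0$, $p_n^\pm\to B_n^\pm$ and $\bar v_n^\pm\to v_a^\pm$, all uniformly in $k$. By (4), the system converges in $\ell^\infty$ operator norm to the diagonal system $B_j^\pm\xi_j^\pm=B_{j+1}^\pm$. The solution of the latter lies in $[t_*,1/t_*]$.

So for fixed small $q$ and $\delta$, the system has a uniformly bounded solution for which $\lambda^n\xi_n^\pm$ is positive and increasing. Then $\tilde g=\frac12+c\lambda^{-k}\tilde f$ is a rule for a small constant $c>0$. By (6) and (10), it is jointly fair with $k$ copies of $g$. By (10) with $j=0$, its advantage is $c'\lambda^{-k}$ with $c'>0$. Letting $\lambda\downarrow1/\theta$ gives $\liminf(J_k^{\rm pan})^{1/k}\ge\theta$.

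#### A.4.2 Large Panels Are Governed by Extreme Scores

In this subsection $\mathcal Y$ is any finite set and Assumption 1 holds. Consider a jointly fair panel of informative rules, normalized to $d^1,\dots,d^k$ by Lemma 2. Put $d^S=\prod_{i\in S}d^i$. By (1), the vector $W(S)=\int d_a^Sv_a$ does not depend on $a$.

Fix $0<\rho\le1/4$, and let $I_+=(1-\rho,1)$ and $I_-=(0,\rho)$. For an *end* $\omega=(a,\pm)$, define
$$m_\omega(S)=\frac1\rho\int_{I_\pm}\prod_{i\in S}(d_a^i)_\pm\,dr,\qquad \bar m(S)=\max_\omega m_\omega(S).$$
We have $m_\omega(\emptyset)=1$. Lemma 2 and monotonicity give $m_\omega(\{i\})\ge\gamma$.

The factors in the product are monotone in the same direction. Chebyshev's association inequality, under the measure weighted by the factors in $S$, therefore gives
$$m_\omega(S\cup S'\cup S'')\,m_\omega(S)\ge m_\omega(S\cup S')\,m_\omega(S\cup S'') \tag{11}$$
for disjoint $S,S',S''$. In particular, $m_\omega$ is supermultiplicative and $m_\omega(S)\ge\gamma^{|S|}$.

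**Lemma 8.** *For every $S$ and every end,*
$$\frac1\rho\int_{I_\pm}\Big|d_a^S-(\pm1)^{|S|}\prod_{i\in S}(d^i_a)_\pm\Big|\le2\rho\,m_{a,\pm}(S).$$

*Proof.* By symmetry, consider $I_+$ and drop subscripts. If $d^i$ is negative somewhere on $I_+$, then its positive part is supported in $I_+$. Hence
$$\rho\,m(\{i\})=\int(d^i)_+=\int(d^i)_-\ge(1-\rho)\sup_{I_+}(d^i)_- .$$

The set $U(r)=\{i\in S:d^i(r)<0\}$ decreases with $r$, so it takes at most one value of each size. The integrand vanishes where $U(r)$ is empty. The region where $U(r)=U\ne\emptyset$ contributes at most
$$\Big(\frac\rho{1-\rho}\Big)^{|U|}m(S\setminus U)\prod_{i\in U}m(\{i\})\le\Big(\frac\rho{1-\rho}\Big)^{|U|}m(S).$$
Summing over $|U|\ge1$ gives the factor $\rho/(1-2\rho)\le2\rho$. ∎

**Lemma 9.** *For every $M$ there is $k_0$ such that every jointly fair panel of $k_0$ informative rules has a nonempty subset $S$ with $\bar m(S)>M^{|S|}$.*

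*Proof.* Suppose instead that there are arbitrarily large panels with $\bar m(S)\le M^{|S|}$ for all $S$. We may take $M\ge K/\rho$. Then (3) and Lemma 8 give $\int|d_a^S|\le2M^{|S|}$.

By Helly's theorem, the nondecreasing families satisfying (3) form a compact metric space under convergence in measure. By the pigeonhole principle, we can pass to subpanels whose sizes tend to infinity and whose diameters tend to zero. Along a subsequence, all their members converge to one family $d_\infty$. Fatou's lemma gives $\int|d_{\infty,a}|^j\le2M^j$ for all $j$, so $d_\infty$ is bounded.

Fix $j\ge1$ and $0<\sigma<\rho$. Call a set $S$ of size $j$ *bad* for the end $(a,+)$ if
$$\int_{1-\sigma}^1\prod_{i\in S}(d_a^i)_+>M^j\sqrt\sigma,$$
and similarly for $(a,-)$. If two disjoint sets were bad for the same end, Chebyshev's inequality would make the integral for their union exceed $M^{2j}$. This is impossible. So, given more disjoint sets of size $j$ than there are ends, one of them is bad for no end.

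For that set, Lemma 8 with $\sigma$ in place of $\rho$ bounds the integral of $|d_a^S|$ outside $[\sigma,1-\sigma]$ by $4M^j\sqrt\sigma$. Inside this interval, bounded convergence applies by (3). Pass to the limit along the panels, and then let $\sigma\to0$. We find that the $j$-th power of $d_\infty$ is balanced. For $j=1$, the same argument gives $\int d_{\infty,a}s_a=\frac12$. This contradicts Lemma 1. ∎

**Lemma 10.** *For every $\delta>0$ there are $\rho$ and $n_0$ with the following property. Take a jointly fair panel of $k>2n_0$ informative rules, and any member $*$. There is an increasing chain of sets $S_n$, for $n_0\le n\le k-n_0$, with $|S_n|=n$ and $*\notin S_n$. For $S=S_n$ and for $S=S_n\cup\{*\}$, every group satisfies*
$$\Big\|\frac{W(S)}\rho-m_{a,+}(S)\,v_a^+-(-1)^{|S|}m_{a,-}(S)\,v_a^-\Big\|\le\delta\,\bar m(S). \tag{12}$$

*Proof.* By Lemma 8, (3), and the existence of the limits $v_a^\pm$, we can fix $\rho$ so small that the left side of (12) is always at most
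$$\tfrac\delta2\,\bar m(S)+C\rho^{-1}(K/\rho)^{|S|}. \tag{13}$$

Let $p$ be the number of ends, and put $M=(2K/(\rho\gamma))^p$. Apply Lemma 9 repeatedly to the members other than $*$. This extracts disjoint blocks $D$, each with $|D|\le k_0$ and $\bar m(D)>M^{|D|}$, until fewer than $k_0$ members remain. List the extracted members block by block, and let $S_n$ consist of the first $n$.

At least $n-k_0$ elements of $S_n$ lie in complete blocks. For $S=S_n$ or $S=S_n\cup\{*\}$, supermultiplicativity gives
$$\prod_\omega m_\omega(S)\ge M^{n-k_0}\gamma^{p(n+1)},\qquad\text{and so}\qquad\bar m(S)\ge c\,(2K/\rho)^n .$$
Hence the second term of (13) is at most $\frac\delta2\bar m(S)$ once $n\ge n_0$, for a suitable $n_0\ge k_0$. ∎

Recall that $v_a^+$ and $v_a^-$ are linearly independent. Applying (12) to a group that attains $\bar m(S)$ shows that, for small $\delta$, the vector
$$w(S)=\frac{W(S)}{\rho\,\bar m(S)}$$
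has norm between two positive constants that do not depend on $\delta$.

#### A.4.3 The Upper Bound in Theorem 4

Let $\omega_1,\omega_2$ be the upper ends of groups with $s_a^-=e_1$ and $s_a^-=e_2$. Let $\omega_3,\omega_4$ be the lower ends of groups with $s_a^+=e_3$ and $s_a^+=e_4$. Apply $L_i$ to (12) for the corresponding group. It annihilates one of the two end vectors and takes a value $c_i>0$ on the other. With $x_i(S)=c_im_{\omega_i}(S)/\bar m(S)>0$, we obtain
$$x_i=L_i(w)+O(\delta)\quad(i=1,2),\qquad x_i=(-1)^{|S|}L_i(w)+O(\delta)\quad(i=3,4).$$

Write $\alpha,\beta$ for the coordinates of $w=w(S)$, and put $\Pi(S)=x_1x_4/(x_2x_3)$. We now use (5) and $t_*^2=\theta$.

- If $|S|$ is even, positivity of $x_2$ and $x_3$ gives $|\beta|\le t_*\alpha+O(\delta)$. So $x_1x_4=\alpha^2-\theta\beta^2+O(\delta)$ is bounded away from zero. Also $x_2x_3=\theta\alpha^2-\beta^2+O(\delta)\le\theta x_1x_4+O(\delta)$.
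- If $|S|$ is odd, positivity of $x_1$ and $x_4$ gives $|\alpha|\le t_*\beta+O(\delta)$. So $x_2x_3=\beta^2-\theta\alpha^2+O(\delta)$ is bounded away from zero. Also $x_1x_4=\theta\beta^2-\alpha^2+O(\delta)\le\theta x_2x_3+O(\delta)$.

Fix $\theta'\in(\theta,1)$ and take $\delta$ small. Then, for the sets in Lemma 10,
$$\Pi(S)\ge1/\theta'\ \text{ if $|S|$ is even},\qquad\Pi(S)\le\theta'\ \text{ if $|S|$ is odd}. \tag{14}$$

Define $z_i(n)=m_{\omega_i}(S_n\cup\{*\})/m_{\omega_i}(S_n)$. By (11), each $z_i(n)$ is nondecreasing in $n$. By (11) and Lemma 2, it lies in $[\gamma,\,1/J(g^*)]$. On the other hand,
$$\frac{z_1(n)z_4(n)}{z_2(n)z_3(n)}=\frac{\Pi(S_n\cup\{*\})}{\Pi(S_n)} .$$
By (14), this ratio is alternately at most $\theta'^{\,2}$ and at least $\theta'^{\,-2}$. Its logarithm therefore changes by at least $4\log(1/\theta')$ in absolute value at every step.

No $z_i$ can decrease, so $\sum_i\log z_i$ grows by at least $4\log(1/\theta')$ at every step. Summing over the $k-2n_0$ steps gives
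$$J(g^*)\le\gamma^{-1}\theta'^{\,k-2n_0}.$$
The member $*$ was arbitrary, and $\theta'$ can be taken arbitrarily close to $\theta$. Together with Section A.4.1, this proves Theorem 4. ∎

#### A.4.4 Completion of Theorem 5

Suppose arbitrarily large jointly fair panels of informative rules exist. Apply Lemma 10 with $\delta\to0$, once to sets of even size and once to sets of odd size. Passing to subsequences, we obtain nonzero limits $w_0$ and $w_1$ of $w(S)$.

By (12), for every group $a'$, the vector $w_0$ is a nonnegative combination of $v_{a'}^+$ and $v_{a'}^-$. Likewise, $w_1$ is a nonnegative combination of $v_{a'}^+$ and $-v_{a'}^-$.

The end vectors of the groups $a$ and $b$ span distinct planes, which meet in at most a line. So $w_0$ and $w_1$ are proportional. Comparing their signs in the basis $v_a^+,v_a^-$ shows that they are multiples of $v_a^+$ or of $v_a^-$. That vector then lies in the span of $v_b^+$ and $v_b^-$, contrary to the hypothesis. ∎
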